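# Lower Bounds for Envy-Free Pricing with General Supply Constraints and Bounded Set Size

Claude

*Autonomous unpublished manuscript*

**Abstract** A seller may produce any set of items in an independence system, and has an $\alpha$-approximation oracle for its maximum weight independent set. Im, Lu and Wang gave a $2e\alpha k$-approximation for envy-free revenue when each unit demand consumer wants at most $k$ types of items. We study how far this can be improved. Fix $\alpha$ and $k$, and let $\beta_k=k^k/(k-1)^{k-1}\approx ek$.

1) If every type has a concave revenue curve, the best ratio is exactly $\alpha\beta_k$.
2) In general, no ratio below $\alpha(\beta_k+k-k(k-1)/\beta_k)$ is possible. This is $2\alpha$ for $k=1$, which is tight, $5.5\alpha$ for $k=2$, and about $3.35\alpha k$ for large $k$.
3) If only queries are counted, one query achieves the best ratio attainable with subexponentially many.

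The lower bounds hold unconditionally for algorithms making subexponentially many queries. They also hold, unless P = NP, for explicit systems whose oracles run in polynomial time. For $k\ge2$ we improve the upper bound, to about $5.08\alpha k$ for large $k$, and to about $4.05\alpha k$ for uniform budgets. Without a bound on $k$, polynomially many queries to an exact oracle give only ratio $\Theta(n)$ for $n$ consumers.

**Keywords** envy-free pricing, independence system, query complexity, hardness of approximation

## 1 Introduction

A seller with limited resources must decide both what to make and what to charge. Im, Lu and Wang [1] modeled the first decision by an independence system, and required the second to be envy-free. They showed that a procedure which plans production for fixed item weights can also be used to solve the joint problem.

If the procedure is an $\alpha$-approximation and each consumer wants at most $k$ types (the problem UD-BSS-C), their analysis gives the ratio $2\alpha\beta_k<2e\alpha k$, where
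$$\beta_k=\frac{k^k}{(k-1)^{k-1}},\qquad \beta_1=1.$$
Three losses are multiplied here. The factor $\alpha$ comes from the oracle. The factor $\beta_k$ comes from sampling types so that they do not compete for consumers. The factor 2 comes from expressing non-concave revenue curves by weights. We ask which of these losses are necessary, and whether they can occur together.

*Our Results.* The first two losses are exactly necessary, and they multiply. The third is fully necessary for $k=1$. For every $k\ge2$, part of it is necessary and part can be removed. Put
$$\beta_k^+=\beta_k+k-\frac{k(k-1)}{\beta_k},\qquad K=\left\lceil \frac{4(k-1)}3\right\rceil .$$

**Table 1.** Approximation Ratios for UD-BSS-C with Fixed $\alpha$ and $k$

| Setting | Upper Bound | Lower Bound |
|---|---|---|
| $k=1$ | $2\alpha$ [1] | $2\alpha$ * |
| Concave revenue curves | $\alpha\beta_k$ * | $\alpha\beta_k$ * |
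| Oracle for the maximum production vector | $\alpha\beta_k$ (implicit in [1]) | $\alpha\beta_k$ * |
| Uniform budgets, $k\ge2$ | $\alpha(\beta_k+K)\approx4.05\alpha k$ * | $\alpha\beta_k^+\approx3.35\alpha k$ * |
| All valuations, $k\ge2$ | $\alpha(\frac32\beta_k+\frac34K)\approx5.08\alpha k$ * | $\alpha\beta_k^+$ * |

Note: New results are marked *. Upper bounds take polynomial time. Every ratio below a lower bound is hard in both senses of Definition 2. Decimals refer to large $k$, where the ratio of [1] is about $5.44\alpha k$.

The lower bounds come from one general theorem. It shows that the optimal ratio in the query model is $\alpha\gamma_k$, where $\gamma_k$ is defined by markets with fixed supplies and involves no oracle (Corollary 1). We then construct markets that make $\gamma_k$ large. For $k\ge2$ we bound $\gamma_k$ but do not determine it.

Two further results delimit these bounds. First, a single matroid admits ratio $ek$, which is less than $\beta_k^+$ for $k\ge2$. General systems are therefore harder than matroids even when both have exact oracles. Second, the $O(\alpha\log n)$ and $O(\alpha f)$ algorithms of [1], where $f$ bounds the number of consumers per type, use an oracle that handles an extra matroid. We show that this assumption cannot be dropped.

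*Related Works.* Envy-free pricing for revenue was introduced by Guruswami et al. [2], and the sampling step is due to Balcan and Blum [3]. The earlier lower bounds in terms of $k$ that we know concern unlimited supply. Briest [4] gave $k^{\epsilon}$, and Chalermsook, Laekhanukit and Nanongkai [5] gave $k^{1-\epsilon}$, under complexity assumptions. Lee [6] gave $4-\epsilon$ for $k=2$ under the Unique Games Conjecture, a proof of which was recently announced [7]. Unlimited supply admits ratio $\beta_k$, so no result of that kind can reach $\beta_k^+$. Our bounds rely on the supply constraint and use no PCP machinery.

Several of our tools are borrowed. Hiding a feasible set from an optimization oracle is a standard method; see [8, 9]. Dobzinski and Vondrák [10] used list decoding to turn query bounds into computational ones. Geometric budgets along an acyclic order appear in [6, 11], together with the acyclic digraphs without large directed cuts of Alon et al. [12]. Our Lemma 2 plays the role of those digraphs. Concave envelopes of revenue curves go back to Myerson [13], and our matroid algorithm is in the style of random greedy [14].

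## 2 Preliminaries

### 2.1 Envy-Free Pricing

A *market* has $n$ consumers, $m$ types and values $v_{ij}\ge0$. Consumer $i$ is interested in $S_i=\{j:v_{ij}>0\}$. The market has *set size* $k$ if all $|S_i|\le k$. It has *uniform budgets* if each consumer has one value, her budget, for all types in $S_i$.

An outcome sets prices $p_j\in[0,\infty]$ and gives each consumer at most one item. It is *envy-free* if every consumer receives an option of maximum utility $v_{ij}-p_j$, where receiving nothing has utility 0. For an integer vector $y\ge 0$, let $R(y)$ be the largest revenue of an envy-free outcome that sells at most $y_j$ copies of each type $j$.

Let $v_j(x)$ be the $x$-th largest value for type $j$, or 0 if $x>n$. The *revenue curve* of $j$ is
$$r_j(x)=R(xe_j)=\max_{1\le x'\le x}x'v_j(x'),\qquad r_j(0)=0,$$
where $e_j$ is the unit vector. Let $\hat r_j$ be its least concave majorant on the nonnegative integers. Both functions are nondecreasing. The market is *regular* if $r_j=\hat r_j$ for all $j$. Every buyer values her item at least at its price, so
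$$R(y)\le\sum_j r_j(y_j)\le\sum_j\hat r_j(y_j).\tag{1}$$

### 2.2 Supply Constraints

There are $n$ interchangeable copies of each type. We thus view an independence system as a nonempty downward closed family $\mathcal I\subseteq\{0,\dots,n\}^m$. The optimum is $\mathrm{OPT}=\max_{y\in\mathcal I}R(y)$.

**Definition 1** (Oracles). *A query is a function $g(x)=\sum_jg_j(x_j)$ with each $g_j$ nondecreasing and $g_j(0)=0$. An $\alpha$-oracle returns $y\in\mathcal I$ with $\alpha g(y)\ge\max_{\mathcal I}g$. A weight oracle accepts queries in which each $g_j$ is concave. A production oracle accepts the larger class in which each $g_j(x)/x$ is nonincreasing.*

The weight oracle is the maximum weight independent set oracle of [1]: the increments of $g_j$ are the weights of the copies of $j$, in decreasing order. The production oracle solves their maximum production vector problem. Algorithms know the market and may also ask membership queries. An infeasible output earns nothing, and ratios of randomized algorithms refer to expected revenue. Throughout, $\alpha\ge1$ is a fixed rational.

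**Definition 2** (Hard Ratio). *A ratio $\rho$ is hard for a class of markets and a kind of $\alpha$-oracle if both of the following hold on that class.*

(a) *Every randomized algorithm with ratio $\rho$ for all systems and all such oracles makes $2^{\Omega(n)}$ queries in the worst case.*

(b) *It is NP-hard to achieve ratio $\rho$ on some family of explicitly described systems for which membership and such an oracle are computable in polynomial time.*

### 2.3 Walrasian Equilibria

Our algorithms use Walrasian equilibria with reserve prices. Types with no supply are priced at infinity.

**Lemma 1** [2]. *Given supplies $y_j$ and reserves $\pi_j>0$, one can compute in polynomial time an envy-free outcome within these supplies with all $p_j\ge\pi_j$ and the following property. If a copy of $j$ is unsold, then $p_j=\pi_j$ and every consumer with $v_{ij}\ge\pi_j$ receives an item.*

In particular, suppose that $z\le y_j$ consumers value $j$ at least $\pi_j$ and want no other supplied type. Then $j$ earns at least $z\pi_j$.

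## 3 General Unit Demand Case

Making the best feasible single sale gives ratio $n$. Without a bound on $k$, a weight oracle improves this by at most a constant factor.

**Theorem 1.** *Fix an integer $s\ge2$. There are markets with $m=n^4$, in which each type interests one consumer, where every randomized algorithm making fewer than $n^{s-1}$ membership and exact weight queries has worst-case ratio at least $n/(s+1)$.*

*Proof.* Give each consumer $n^3$ private types of value 1. At most one copy of a type will be feasible. Let $\mathcal I_0$ consist of the sets that meet at most $s$ of the sets $S_i$. Form $T$ by choosing one type from each $S_i$, uniformly and independently. Let $\mathcal I$ consist of $\mathcal I_0$ and the subsets of $T$, so $\mathrm{OPT}=n$. The oracle returns a canonical optimum of $\mathcal I_0$, unless $T$ is strictly heavier, in which case it returns $T$.

Fix a query, and let $W_i$ be the total weight of $S_i$. Call $i$ exposed if its type in $T$ has weight above $W_i/n$. This has probability at most $n^{-2}$, so $s$ or more consumers are exposed with probability at most $n^{-s}$. If fewer are exposed, the weight of $T$ is at most the sum of the exposed $W_i$ plus the largest other $W_i$. A member of $\mathcal I_0$ has that weight. Also, a fixed set outside $\mathcal I_0$ lies in $T$ with probability at most $n^{-s}$.

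Fix the coins of the algorithm and consider its run on $\mathcal I_0$, counting the output as a membership query. With probability at least $1-1/n$, the run on $\mathcal I$ is identical and earns at most $s$. The expected revenue is thus at most $s+1$. □

Hence Theorems 4 and 7 of [1] both fail if their oracles are replaced by a weight oracle.

## 4 Lower Bounds for Bounded Set Size (UD-BSS)

### 4.1 From a Market to a Supply Constraint

A query evaluates each type separately. It cannot tell whether types are supplied together, where they compete, or in different places. The next theorem turns any gap in (1) into a lower bound.

**Theorem 2.** *Fix a market $G$ and a vector $y$ with $R(y)>0$. Let $A=\sum_j\hat r_j(y_j)$ for weight oracles, and $A=\sum_jr_j(y_j)$ for production oracles. Every $\rho<\alpha A/R(y)$ is hard for disjoint unions of copies of $G$.*

*Proof.* Let $G$ have $d$ types, and let $V=\sum_i\max_jv_{ij}$. For weight oracles, let $\xi_j$ be a random nonnegative integer, taking at most two values, with $\mathbb E\xi_j=y_j$ and $\mathbb Er_j(\xi_j)=\hat r_j(y_j)$. For production oracles, let $\xi_j=y_j$. Choose an integer $\tau\ge1$ such that always $\xi_j\le\tau y_j$. Every accepted query satisfies
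$$\mathbb Eg_j(\xi_j)\le g_j(y_j),\qquad g_j(\xi_j)\le\tau g_j(y_j).\tag{2}$$

*The systems.* Fix a small rational $\epsilon\in(0,1/4)$ and a large prime $q$. We assign a vector $x(u)$ to each symbol $u\in\mathbb F_q$. For each $j$ and each value $\xi$ of $\xi_j$, assign $\xi e_j$ to $\lfloor q\Pr[\xi_j=\xi]/(2d)\rfloor$ symbols. The other symbols, which are at least half of all, are *blank* and receive the zero vector. For large $q$ and uniform $u$,
$$\mathbb ER(x(u))\ge(1-\epsilon)A/(2d).$$

Take $N$ disjoint copies of $G$, called *regions*, with $N$ large. Revenue is additive over regions. Put $s_0=\lceil\epsilon N\rceil$ and $s=\lceil N/(2\alpha d)\rceil$. Let $\mathcal I_0$ contain the vectors that are at most $\tau y$ in some $s_0$ regions, at most $y$ in some $s$ other regions, and zero elsewhere. A word $z\in\mathbb F_q^N$ defines the vector $x(z)$ that equals $x(z_\nu)$ in region $\nu$. For a set $Z$ of words, let
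$$\mathcal I_Z=\mathcal I_0\cup\{x:x\le x(z)\text{ for some }z\in Z\}.$$

The revenue under $\mathcal I_0$ is at most $U_0=sR(y)+s_0V$. For uniform $z$, the expectation of $R(x(z))$ is at least $U_1=(1-\epsilon)NA/(2d)$. Since $\rho<\alpha A/R(y)$, we can choose $\epsilon$ so that, for all large $N$,
$$U_1>\rho(U_0+1).\tag{3}$$

*Tests.* Put $\eta=\epsilon/(2\tau)$. A *test* is a list of functions $F_\nu:\mathbb F_q\to[0,1]$. It *flags* $z$ if
$$\sum_\nu\big(F_\nu(z_\nu)-\mathbb E_uF_\nu(u)\big)\ge\eta N.$$
We claim that the following can be computed in polynomial time:

(i) from a query $g$, a test that flags every $z$ with $g(x(z))>\alpha\max_{\mathcal I_0}g$;

(ii) from a vector $x\notin\mathcal I_0$, a test that flags every $z$ with $x\le x(z)$.

For (ii), let $F_\nu$ indicate the nonblank symbols in regions where $x$ is nonzero, and let it vanish elsewhere. If $x\le x(z)$ and $x\notin\mathcal I_0$, there are more than $s_0$ such regions, and $z$ is nonblank in all of them. The sum is then at least $s_0/2\ge\eta N$.

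For (i), let $g^\nu$ be the part of $g$ in region $\nu$. Number the regions so that $g^\nu(y)$ is nonincreasing. Put
$$\theta=g^{s_0}(y),\qquad S=\sum_{s_0<\nu\le s_0+s}g^\nu(y).$$
If $\theta=0$, then by (2) only the first $s_0$ regions contribute to $g(x(z))$, and nothing needs to be flagged. Otherwise define
$$F_\nu(u)=\begin{cases}\mathbf 1[u\text{ is nonblank}]/\tau,&\nu\le s_0,\\ g^\nu(x(u))/(\tau\theta),&\nu>s_0.\end{cases}$$
By (2), this is a test, and
$$\sum_{\nu>s_0}\mathbb Eg^\nu(x(u))\le\frac1{2d}\sum_{\nu>s_0}g^\nu(y)\le\frac{N}{2ds}S\le\alpha S.$$
Suppose that $z$ is not flagged and has $b$ blanks in the first $s_0$ regions. Multiplying by $\tau\theta$ gives
$$\theta(s_0-b)+\sum_{\nu>s_0}g^\nu(x(z_\nu))\le\frac{\theta s_0}2+\alpha S+\frac{\theta\epsilon N}2 .$$
Since $\epsilon N\le s_0$, it follows that
$$g(x(z))\le\sum_{\nu\le s_0}g^\nu(x(z_\nu))+\theta b+\alpha S.$$
Now keep $x(z)$ in the nonblank regions among the first $s_0$. Put $y$ in the $b$ blank ones and in the next $s$ regions, and zero elsewhere. This vector is in $\mathcal I_0$ and has value at least $\sum_{\nu\le s_0}g^\nu(x(z_\nu))+\theta b+S\ge g(x(z))/\alpha$. This proves (i).

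*Part (a).* Take $Z=\{z\}$ with $z$ uniform. The oracle returns $x(z)$ if $g(x(z))>\alpha\max_{\mathcal I_0}g$, and a canonical optimum of $\mathcal I_0$ otherwise. This is an $\alpha$-oracle. By Hoeffding's inequality, a fixed test flags $z$ with probability at most $e^{-2\eta^2N}$.

Fix the coins of an algorithm with at most $Q$ queries and consider its run on $\mathcal I_0$, counting the output as one more membership query. By (i) and (ii), the run on $\mathcal I_Z$ is the same unless one of at most $Q+1$ fixed tests flags $z$. The expected revenue is therefore at most $U_0+(Q+1)e^{-2\eta^2N}NV$. Ratio $\rho$ requires at least $U_1/\rho$. By (3), $Q=2^{\Omega(N)}=2^{\Omega(n)}$.

*Part (b).* We use the following result of Guruswami and Sudan [15]. For each fixed prime $q$ and $\delta>0$, there is a polynomial time encoding $C$ of bit strings of any given length into $\mathbb F_q^{N'}$, with $N'$ polynomial in that length. Given any word, one can list in polynomial time all strings whose encodings agree with it in at least $(1/q+\delta)N'$ positions. We take $\delta=\eta/q$.

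Let $\varphi$ be a SAT formula, padded so that $N'$ is large, and set $N=qN'$. For an assignment $\omega$, let $z(\omega)$ have the entry $C(\omega)_\nu+h$ in position $(\nu,h)\in[N']\times\mathbb F_q$. The system described by $\varphi$ is $\mathcal I_Z$ with $Z=\{z(\omega):\omega\text{ satisfies }\varphi\}$.

All symbols occur equally often in $z(\omega)$. So $\mathrm{OPT}\ge U_1$ if $\varphi$ is satisfiable, and $\mathrm{OPT}\le U_0$ otherwise. By (3), ratio $\rho$ decides SAT.

It remains to implement the oracle. Given a test $F$, define
$$F'_\nu(u)=\frac1q\sum_hF_{\nu,h}(u+h),\qquad P_\nu(u)=\frac{1+F'_\nu(u)-\mathbb EF'_\nu}{q}.$$
Each $P_\nu$ is a probability distribution. Draw a word whose $\nu$-th symbol has law $P_\nu$, by applying all the inverse distribution functions to one common uniform number in $[0,1]$. At most $qN'$ words can result, and they are easily enumerated.

If $F$ flags $z(\omega)$, the expected agreement of this word with $C(\omega)$ is at least $(1+\eta)N'/q$. So one of the possible words has at least that agreement. Decoding all of them gives, in polynomial time, a list containing every flagged $\omega$.

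To answer $g$, optimize it over $\mathcal I_0$ by dynamic programming, choosing $0$, $y$ or $\tau y$ in each region. Compare the result with $x(z(\omega))$ for each satisfying $\omega$ in the list for test (i), and return the best vector. By (i), this is an $\alpha$-oracle. Membership in $\mathcal I_0$ is checked by counting regions, and all other membership queries are settled by the list for test (ii). □

Define $\gamma_k$ as the supremum of $\sum_j\hat r_j(y_j)/R(y)$ over markets of set size $k$ and vectors with $R(y)>0$.

**Corollary 1.** *With unlimited computation, one query to a weight oracle gives ratio $\alpha\gamma_k$ for set size $k$. Every smaller ratio is hard.*

*Proof.* Query $\sum_j\hat r_j$. By (1), the answer $y$ has $\sum_j\hat r_j(y_j)\ge\mathrm{OPT}/\alpha$. Output an outcome of revenue $R(y)$. The second claim follows from Theorem 2. □

### 4.2 The Hard Markets

Each type will have a few premium consumers and many bulk consumers. The envelope $\hat r_j$ counts revenue from both groups, although one price can exploit only one of them. We also make the two groups compete for cheaper types in different patterns. The premium pattern uses the following blocks.

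For an integer $t\ge2$, order $\Lambda=\{0,\dots,t-1\}^{t+1}$ lexicographically. For $0\le h\le t$, let $B_h(\ell)$ be the set of strings that agree with $\ell$ in the first $h$ digits. For $h\ge1$, let $B_h^-(\ell)$ be this block with its $h$-th digit lowered by one modulo $t$. It has at least $t$ elements, and they all precede $\ell$ if $\ell_h\ne0$. For a function $\sigma$ on $\Lambda$, write $\sigma(B)$ for its average on $B$.

**Lemma 2.** *For $\sigma:\Lambda\to[0,1]$ and independent uniform $\ell\in\Lambda$ and $h\in[t]$,*
$$\mathbb E\,|\sigma(B_h(\ell))-\sigma(B_h^-(\ell))|\le1/\sqrt t.$$

*Proof.* The sequence $\sigma(B_h(\ell))$ is a martingale in $[0,1]$, so its expected squared increments sum to at most $1/4$. By Cauchy–Schwarz, $\mathbb E|\sigma(B_h)-\sigma(B_{h-1})|\le1/(2\sqrt t)$. The pair $(B_h^-,B_{h-1})$ has the same law as $(B_h,B_{h-1})$. Apply the triangle inequality. □

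Put $a=\beta_k/k<3$ and $c_k=1-(k-1)/\beta_k$, so that $k(a+c_k)=\beta_k^+$. For $0\le c\le c_k$ and $\sigma,q\in[0,1]$, define
$$\Phi(\sigma,q)=k\sigma aq+\min\{1,k\sigma\}\max\{c-aq,0\}.$$
This function is convex in $q$. It is concave and $3k$-Lipschitz in $\sigma$.

**Lemma 3.** *$\Phi(\sigma,(1-\sigma)^{k-1})\le1$ for all $\sigma\in[0,1]$.*

*Proof.* Let $q=(1-\sigma)^{k-1}$, and recall that $\max_{[0,1]}x(1-x)^{k-1}=1/\beta_k$. If $aq\ge c$, then $\Phi=\beta_k\sigma q\le1$. If $aq<c$ and $k\sigma\le1$, then $\Phi=k\sigma c\le1$.

In the remaining case $k\ge2$, and we can write $1-\sigma=(1-1/k)x$ with $x\in[0,1)$. Then $aq=x^{k-1}$ and $k\sigma-1=(k-1)(1-x)$. Hence
$$\Phi=c+(k-1)(1-x)x^{k-1}\le c+(k-1)/\beta_k\le1.\qquad\square$$

**Theorem 3.** *Fix $k\ge1$. For weight oracles, every ratio below $\alpha\beta_k^+$ is hard for markets of set size $k$ with uniform budgets.*

*Proof.* We build a market for each rational $c\in[0,c_k]$ and let $t\to\infty$.

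*Types.* Take the complete $t^2$-ary tree with depths $0,\dots,k-1$. Give node $u$ the weight $w_u=t^{-2\,\mathrm{depth}(u)}$. The total weight is $k$, and every antichain has weight at most 1.

The types are the pairs $(\ell,u)$ with $\ell\in\Lambda$. Number them $1,2,\dots$ by increasing $\ell$, with ancestors before descendants. For type $j=(\ell,u)$, put $w_j=w_u$ and $\lambda_j=t^{2j-1}$.

*Consumers.* The *mass* of a group of consumers is the sum of their budgets divided by $\Gamma$. Here $\Gamma$ is an integer chosen to make all counts below integral. Type $j=(\ell,u)$ *owns* two groups. Their members want $j$ and at most $k-1$ other types, called their *rivals*.

- *Bulk consumers* have budget $\lambda_j$ and total mass $tcw_j$. Their rivals are the types $(\ell,u')$ with $u'$ a proper ancestor of $u$.
- *Premium consumers* have budget $t\lambda_j$. Draw $h\in[t]$ uniformly. Then draw $k-1$ independent rivals $(\ell',u')$, with $\ell'$ uniform in $B_h^-(\ell)$ and $u'$ chosen with probability $w_{u'}/k$. For each outcome with $\ell_h\ne0$, create consumers with these rivals, of mass $aw_j$ times the probability of the outcome.

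Every rival precedes $j$. Set $y_j=\Gamma w_j(a/t+c)/\lambda_j$.

*The envelopes.* Let $\phi_\ell$ be the fraction of $h\in[t]$ with $\ell_h\ne0$. Its average over $\ell$ is $1-1/t$. Put $x_1=\Gamma aw_j/(t\lambda_j)$ and $x_2=x_1+\Gamma tcw_j/\lambda_j$. Then
$$r_j(x_1)\ge\Gamma aw_j\phi_\ell,\qquad r_j(x_2)\ge\Gamma tcw_j,\qquad y_j=(1-1/t)x_1+x_2/t.$$
By concavity,
$$\sum_j\hat r_j(y_j)\ge\Gamma|\Lambda|\,k\big((1-1/t)^2a+c\big).\tag{4}$$

*The revenue.* Fix an envy-free outcome within $y$, and measure revenue in units of $\Gamma$. Call a consumer a *guest* of each of her rivals.

Each budget is used by only one group. At any one budget, the guests of $j$ have mass at most $3w_j/t$. Indeed, a premium group contributes at most $a(k-1)w_j/(kt)$. A bulk group belongs to a proper descendant, so it contributes at most $tc\cdot w_j/t^2$. Budgets are powers of $t$, so for every price $p$,
$$\frac p\Gamma\cdot\#\{\text{guests of }j\text{ with budget at least }p\}\le\frac{3w_j}t\sum_{i\ge0}t^{-i}\le\frac{6w_j}t.\tag{5}$$

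Call $j$ *cheap* if $p_j\le t\lambda_j$. Only cheap types sell to their own consumers. Let $k\sigma(\ell)$ be the weight of the cheap types $(\ell,u)$, and put
$$q_\ell=\mathbb E_h\big(1-\sigma(B_h^-(\ell))\big)^{k-1}.$$
The premium consumers of $j=(\ell,u)$ with no cheap rival have mass at most $aw_jq_\ell$.

A cheap rival of a consumer owned by $j$ costs at most $\lambda_j/t$. So if $p_j>\lambda_j/t$, such a consumer buys $j$ only when she has no cheap rival. The revenue of a cheap type $j$ from its own consumers is now bounded in three cases.

1) If $p_j\le\lambda_j/t$, it is at most $y_j\lambda_j/(t\Gamma)=O(w_j/t)$.
2) If $\lambda_j/t<p_j\le\lambda_j$, it is at most $y_j\lambda_j/\Gamma=cw_j+O(w_j/t)$. If moreover $j$ has a cheap proper ancestor, no bulk consumer of $j$ buys it, and the bound drops to $aw_j/t$.
3) If $\lambda_j<p_j\le t\lambda_j$, the bulk consumers cannot afford $j$, and it is at most $aw_jq_\ell$.

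For fixed $\ell$, the cheap types with no cheap proper ancestor form an antichain. Their weight is at most $\min\{1,k\sigma(\ell)\}$. Up to errors $O(w_j/t)$, these types earn at most $w_j\max\{aq_\ell,c\}$, and the other cheap types earn at most $w_jaq_\ell$. Together with (5), the total revenue is at most
$$|\Lambda|\big(\mathbb E_\ell\Phi(\sigma(\ell),q_\ell)+O(k/t)\big).$$

Write $\sigma^-=\sigma(B_h^-(\ell))$, which is determined by $h$ and $B_h(\ell)$. We use convexity in $q$, then concavity in $\sigma$ within each block, and then Lemmas 2 and 3:
$$\begin{aligned}\mathbb E_\ell\Phi(\sigma(\ell),q_\ell)&\le\mathbb E_{\ell,h}\Phi\big(\sigma(\ell),(1-\sigma^-)^{k-1}\big)\\&\le\mathbb E_{\ell,h}\Phi\big(\sigma(B_h(\ell)),(1-\sigma^-)^{k-1}\big)\le1+3k/\sqrt t.\end{aligned}\tag{6}$$
Thus $R(y)\le(1+o(1))\Gamma|\Lambda|$. With $c=c_k$, (4) gives $\sum_j\hat r_j(y_j)/R(y)\ge\beta_k^+-o(1)$. Apply Theorem 2. □

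**Theorem 4.** *Fix $k\ge1$. For both kinds of oracle, every ratio below $\alpha\beta_k$ is hard for regular markets of set size $k$.*

*Proof.* Take the preceding market with $c=0$. For each $j$, sort the interested consumers by decreasing value, and raise the $x$-th value for $j$ to $\hat r_j(x)/x$. These values are nonincreasing in $x$, and the new revenue curve is $\hat r_j$. The new market is regular and has the same sets $S_i$. By (4) and Theorem 2, it suffices to show that it still has $R(y)\le(1+o(1))\Gamma|\Lambda|$.

Put $\delta=t^{-1/2}$, $\mu_j=t\lambda_j$ and $E_j=6\Gamma w_j/t$. By (5), the old curve is at most $\mu_jx+E_j$, and hence so is its envelope. The new $x$-th value is therefore at most $\mu_j+E_j/x$.

Consider the consumers who value $j$ above $(1+\delta)\mu_j$. They include all guests. There are at most $E_j/(\delta\mu_j)$ of them, and at most $E_j/(p-\mu_j)$ can afford a price $p>(1+\delta)\mu_j$. At any price they thus pay at most $2E_j/\delta=O(\delta\Gamma w_j)$ for $j$.

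Now call $j$ cheap if $p_j\le(1+\delta)\mu_j$, and define $\sigma$ and $q_\ell$ as before. The remaining paying buyers of $j$ are its own consumers, and they exist only if $j$ is cheap. If $p_j\le3\delta\mu_j$, they pay $O(\delta\Gamma w_j)$ in total. Otherwise each has utility below $(1-2\delta)\mu_j$. A cheap rival would give her at least $\mu_j-2\mu_j/t^2\ge(1-2\delta)\mu_j$, so she has none. These buyers then pay at most $(1+\delta)\Gamma aw_jq_\ell$.

Summing over $j$ and using (6) with $c=0$ gives the required bound. □

Since $\beta_1^+=2$, Theorem 3 also shows that the factor $2\alpha$ in Theorem 5 and Corollary 1 of [1] is optimal.

## 5 Algorithms for Bounded Set Size

### 5.1 General Supply Constraints

Our algorithm queries the oracle before it samples. It then recovers part of the difference between $\hat r_j$ and $r_j$ by a coloring.

Given $y$, let $J=\{j:\hat r_j(y_j)>r_j(y_j)\}$. For $j\in J$, let $x_j$ be the least integer above $y_j$ at which $r_j=\hat r_j$. Put $\pi_j=v_j(x_j)$ and $t_j=x_j/y_j$. Let $C_j$ consist of the $x_j$ consumers with the highest values for $j$.

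**Lemma 4.** *For $j\in J$, we have $0<\pi_jy_j\le r_j(y_j)$ and $\hat r_j(y_j)\le r_j(y_j)+(1-1/t_j)\pi_jy_j$.*

*Proof.* Let $x'$ be the greatest integer below $y_j$ at which $r_j=\hat r_j$. The envelope is linear on $[x',x_j]$. Its slope is positive, because $\hat r_j(y_j)>r_j(x')$. Hence $r_j(x_j)>r_j(x_j-1)$, so $r_j(x_j)=x_j\pi_j>0$. Also $\pi_jy_j\le v_j(y_j)y_j\le r_j(y_j)$.

When $y_j$ is written as a convex combination of $x'$ and $x_j$, the coefficient of $x_j$ is at most $1/t_j$. Therefore
$$\hat r_j(y_j)\le(1-1/t_j)r_j(x')+\pi_jy_j\le r_j(y_j)-r_j(y_j)/t_j+\pi_jy_j .$$
Now use $r_j(y_j)\ge\pi_jy_j$ in the middle term. □

**Algorithm** Alg-Envelope

1. Query $\sum_j\hat r_j$, or $\sum_jr_j$ if the oracle is a production oracle. Let $y$ be the answer.
2. For each $j$ with $r_j(y_j)>0$, choose $z_j\le y_j$ with $r_j(y_j)=z_jv_j(z_j)$, and keep $j$ independently with probability $1/k$. Apply Lemma 1 to the kept types, with supplies $y_j$ and reserves $v_j(z_j)$.
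3. If $k\ge2$, color $J$ with $K$ colors in nondecreasing order of $\pi_j$. A consumer $i\in C_j$ is *free* in a color if no earlier type of $S_i$ has that color. Give $j$ a color in which the most members of $C_j$ are free, and call this set $F_j$. Apply Lemma 1 to each color class separately, with supplies $y_j$ and reserves $\pi_j$.

**Output**: The best outcome found.

**Theorem 5.** *For set size $k$, Alg-Envelope can be implemented in deterministic polynomial time with the following ratios:*

1) *$\alpha\beta_k$, if the market is regular or the oracle is a production oracle;*
2) *$\alpha(\beta_k+K)$, for uniform budgets and $k\ge2$;*
3) *$\alpha(\frac32\beta_k+\frac34K)<2\alpha\beta_k$, for all valuations and $k\ge2$.*

*Proof.* All outcomes stay within $y$, so they are feasible. Let ALG be the best revenue. In Step 2, each of the top $z_j$ consumers of $j$ has $j$ as her only kept type with probability at least $1/\beta_k$. By Lemma 1, the revenue is at least the sum of $v_j(z_j)$ over the pairs of a type and a consumer for which this happens. Derandomizing this sum by conditional expectations gives
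$$\sum_jr_j(y_j)\le\beta_k\mathrm{ALG}.\tag{7}$$
With (1), this proves 1). From now on the oracle is a weight oracle, so $\mathrm{OPT}\le\alpha\sum_j\hat r_j(y_j)$.

In Step 3, each member of $C_j$ is free in at least $K-(k-1)\ge K/4$ colors. Hence $|F_j|\ge t_jy_j/4$. Within a color class, $j$ is the earliest type wanted by each member of $F_j$. In particular, the sets $F_j$ of a class are disjoint.

For 2), fix a class. While some $j$ has an unsold copy and some $i\in F_j$ does not hold $j$, give that copy to $i$. If $i$ held nothing, her utility stays zero. Otherwise she gives up a later type $j'$, and uniform budgets imply
$$p_{j'}\le p_j=\pi_j\le\pi_{j'}\le p_{j'}.$$
So the outcome stays envy-free, and types with unsold copies stay at their reserves. Each consumer moves at most once. At the end, $j$ sells at least $y_j\min\{1,t_j/4\}\ge y_j(1-1/t_j)$ copies. Summing over classes,
$$\sum_{j\in J}(1-1/t_j)\pi_jy_j\le K\cdot\mathrm{ALG}.$$
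Lemma 4 and (7) now give 2).

For 3), fix a class and $\theta>0$. Let $J_\theta$ be its types with $\pi_j\ge\theta$, and let $n_\theta$ be the number of their copies sold. Then $n_\theta$ is at least the sum of $y_j$ over the sold-out types of $J_\theta$. It is also at least the sum of $|F_j|$ over the other types of $J_\theta$, since each member of such an $F_j$ receives $j$ or a later type. Add these bounds with coefficients $1/2$ and $1/4$:
$$\frac34n_\theta\ge\sum_{j\in J_\theta}y_j\min\Big\{\frac12,\frac{t_j}{16}\Big\}\ge\sum_{j\in J_\theta}y_j\Big(\frac12-\frac1{t_j}\Big).$$
The class earns at least $\int_0^\infty n_\theta\,d\theta$. Summing over classes,
$$\sum_{j\in J}(1/2-1/t_j)\pi_jy_j\le\tfrac34K\cdot\mathrm{ALG}.$$
By Lemma 4, $\hat r_j(y_j)\le\frac32r_j(y_j)+(1/2-1/t_j)\pi_jy_j$ for $j\in J$. With (7), this gives the ratio. Finally, $\frac34K<k\le\beta_k/2$ for $k\ge2$. □

### 5.2 Matroid Supply Constraints

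Suppose that $\mathcal I$ is a matroid on the copies, given by membership queries. Add unwanted types so that $m=kT$ for an integer $T$.

A *state* consists of a set $Y$ of types with reserves $\pi_j>0$, and a feasible assignment of some consumers to types in $Y$. A consumer $i$ assigned to $j$ must have $S_i\cap Y=\{j\}$ and $v_{ij}\ge\pi_j$. The *value* of the state is the sum of the reserves of the assigned copies.

**Algorithm** Alg-Matroid

Start with $Y=\varnothing$, and repeat the following $T$ times. Draw $j\in[m]$ uniformly. If $j\notin Y$, add it to $Y$. Keeping the other reserves, choose $\pi_j$ and a new assignment to maximize the value.

**Output**: The outcome of Lemma 1 for the assigned quantities and the reserves.

Each step tries the values $v_{ij}$ as reserves and runs the matroid greedy algorithm for each. By Lemma 1, the output earns at least the final value.

**Theorem 6.** *For set size $k$ and a matroid constraint, Alg-Matroid has expected revenue at least $\mathrm{OPT}/(ek)$.*

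*Proof.* Fix an optimal outcome, ignoring sales at price zero. Consider a state of value $W$, and let $X$ be its assigned copies, weighted by their reserves. For $j\notin Y$, let $O_j$ be the copies of $j$ that the optimum sells to consumers with $S_i\cap Y=\varnothing$. Weight them by their optimal price, and let $W^*$ be the total weight of all $O_j$.

The maximum weight $\psi(S)$ of an independent subset of $S$ is a monotone submodular function [16]. Hence
$$\sum_{j\notin Y}\big(\psi(X\cup O_j)-W\big)\ge\psi\Big(X\cup\bigcup_jO_j\Big)-W\ge W^*-W.$$
From a heaviest independent subset of $X\cup O_j$, delete the copies in $X$ whose consumers want $j$. This gives a state for $Y\cup\{j\}$. Each copy is deleted for at most $k-1$ choices of $j$. So the expected gain of a step is at least $(W^*-kW)/m$.

After $s$ steps, $\mathbb EW^*\ge(1-1/T)^s\mathrm{OPT}$. The values $W_s$ therefore satisfy
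$$\mathbb EW_{s+1}\ge(1-1/T)\,\mathbb EW_s+(1-1/T)^s\,\mathrm{OPT}/m.$$
By induction, $\mathbb EW_T\ge(T/m)(1-1/T)^{T-1}\mathrm{OPT}\ge\mathrm{OPT}/(ek)$. □

We have $ek<\beta_k^+$ for all $k\ge2$. This is a direct calculation for $k\le4$, and follows from $\beta_k>e(k-1)$ for $k\ge5$.

## 6 Conclusions

For fixed $\alpha$ and $k$, we found the optimal ratio for UD-BSS-C in three cases: $2\alpha$ for $k=1$, and $\alpha\beta_k$ for regular markets or production oracles. For weight oracles in general, the optimal query ratio is $\alpha\gamma_k$, and our proofs give
$$\beta_k^+\le\gamma_k\le\tfrac32\beta_k+\tfrac34K\qquad(k\ge2).$$
The exact value remains open. For uniform budgets and $k=2$, the optimal ratio lies between $5.5\alpha$ and $6\alpha$.

Our hard systems are built for the purpose, and our lower bounds do not cover oracles that handle an additional matroid. It would be interesting to know which natural constraints, besides matroids, admit a ratio close to $ek$.
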